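# A Critical Dimension for Open Loop Scheduling in Remote Estimation with Worst-case Cumulative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes an $n$-dimensional uncertain source $X_{t+1}=\lambda AX_t+N_{t+1}$, where $A$ is orthogonal and the noise lies in a fixed Euclidean ball. It may send the state to a remote estimator $K$ times in $T$ steps. Open loop scheduling is known to minimize the worst-case maximum error. In this paper, we ask whether it also minimizes the worst-case sum of squared errors. We characterize jointly optimal strategies and show that open loop scheduling is optimal if and only if $n$ is at least a critical dimension $n^*$. For $|\lambda|=1$, $n^*$ is of order $(T/K)^{1/4}$. For $|\lambda|>1$, it is bounded independently of $T$ and $K$. For $0<|\lambda|<1$, it is $T-O_\lambda(K\ln T)$. When $|\lambda|\ge1$, the fraction of the cost saved by state-dependent scheduling is $O(n^{-6})$, and this order is attained whenever $n$ is below a small constant multiple of $n^*$.

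## I. Introduction

A battery-powered sensor can afford to report only a few of its measurements. It can follow a timetable fixed in advance, or it can let the measurements decide when to transmit. A timetable is simpler and lets the sensor sleep between transmissions. The second option allows signaling, since the estimator can learn something from the absence of a message. A designer would like to know how much this signaling is worth.

The question has been studied under two kinds of models.

i) *Stochastic source and expected cumulative cost.* Under symmetry and unimodality assumptions, it is optimal to transmit when the prediction error exceeds a threshold [2]–[4]. The improvement over a timetable is substantial. For an $n$-dimensional Wiener process, threshold sampling saves a fraction $2/(n+2)$ of the mean squared error of periodic sampling [5], [6].

ii) *Uncertain source and worst-case maximum cost.* Gagrani, Ouyang, Rasouli and Nayyar [1] considered an autoregressive source with bounded noise and minimized the largest error that can occur at any time. They proved that an open loop schedule is optimal, so signaling saves nothing.

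As noted in [1, Remark 1], these models differ both in the source and in the objective. It is tempting to attribute the optimality of open loop scheduling to the adversarial source alone. A result of Antunes and Hespanha [7] points the same way: under some regularity assumptions, event-triggered control cannot improve both the $\ell_2$ gain and the transmission rate of optimal periodic control.

In this paper, we keep the source of [1], with a constant noise bound, and minimize the worst-case *sum* of squared errors. The answer turns out to depend on the dimension. There is a number $n^*$ such that open loop scheduling is optimal exactly when $n\ge n^*$. With $\Delta=\lfloor (T+1)/(K+1)\rfloor$, we obtain the following.

| Source | Critical dimension $n^*$ |
|---|---|
| $0<\lvert\lambda\rvert<1$ | between $T-c_\lambda K\ln T$ and $T-K$ |
| $\lvert\lambda\rvert=1$ | $\Theta(\Delta^{1/4})$ |
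| $\lvert\lambda\rvert>1$ | $\Theta(m^{1/4})$, where $m=\sum_{j=0}^{\Delta-1}\lvert\lambda\rvert^{-j}$ |

For $|\lambda|\ge1$ we also show that signaling saves at most a fraction $O(n^{-6})$ of the cost, and that it does save a fraction of this order when $n\le m^{1/4}/8$. The constants in these bounds and in the last two rows of the table are absolute.

In stochastic models, Molin and Hirche [8] showed that an estimator that is biased during silence can help when the noise is bimodal. Meister et al. [9] found that the comparison of time-triggered and event-triggered consensus depends on the number of agents. Our methods are closer to the geometric problem of finding a short curve whose convex hull contains the unit sphere of $\mathbb R^n$. Antoniadis et al. [10] obtained length $O(n^{3/2})$ by touring the cross-polytope. Nazarov [11, Appendix] proved a matching lower bound by passing to a subspace orthogonal to well-spaced points of the curve. We borrow both ideas. In our problem the curve is the running sum of the estimator's biases. It is charged for its energy and its duration, and it moves in discrete time. These features produce the exponents $6$ and $1/4$.

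*Organization*: Section II gives an auxiliary result on quadratic forms, and Section III formulates the estimation problem. In Section IV we reduce it to a sequence of single-cycle problems and identify optimal strategies. Section V determines when open loop scheduling is optimal, and Section VI concludes.

*Notation*: $X_{a:b}$ stands for $(X_a,\dots,X_b)$. Norms and inner products are Euclidean, and $e_1,\dots,e_n$ is the standard basis. A sum over $t<\tau$ starts at $t=1$. For a quadratic form $q(u)=\langle u,Qu\rangle$ with $Q$ symmetric, $\operatorname{tr}q$ is the trace of $Q$.

## II. Directions on Which Many Quadratic Forms Are Small

The average of a quadratic form $q$ over the unit sphere of $\mathbb R^n$ is $\operatorname{tr}q/n$. We will need directions on which a bound of this order holds for many forms at once.

**Theorem 1.** *Let $s_1,\dots,s_p\in\mathbb R^n$, let $q_1,\dots,q_p$ be positive semidefinite quadratic forms on $\mathbb R^n$, and suppose $n\ge2p+2$. There is a two-dimensional subspace $\Pi$, orthogonal to every $s_i$, such that all unit vectors $u\in\Pi$ satisfy*
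$$q_i(u)\le\frac{2\operatorname{tr}q_i}{n-2p-1},\qquad i=1,\dots,p.$$

*Proof.* See Appendix A. ∎

This elementary statement plays the part that the Gaussian correlation inequality plays in [11, Appendix].

## III. Problem Formulation

The source takes values in $\mathbb R^n$ and evolves as
$$X_{t}=\lambda AX_{t-1}+N_{t},\qquad X_0=0,\qquad \|N_t\|\le a,\qquad t=1,\dots,T,$$
where $\lambda\in\mathbb R$, $a>0$ and $A$ is orthogonal. At time $t$ the sensor chooses $U_t=f_t(X_{1:t},Y_{1:t-1})\in\{0,1\}$. The estimator receives $Y_t=X_t$ if $U_t=1$, and the blank symbol $Y_t=\epsilon$ otherwise. It then outputs $\hat X_t=g_t(Y_{1:t})$. Strategies are deterministic, and $\sum_tU_t\le K$ must hold for every noise realization, where $1\le K<T$.

**Problem 1.** *Find $\mathbf f=(f_1,\dots,f_T)$ and $\mathbf g=(g_1,\dots,g_T)$ that minimize*
$$J(\mathbf f,\mathbf g)=\sup_{N_{1:T}}\sum_{t=1}^T\|X_t-\hat X_t\|^2.$$

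Let $J^*$ be the optimal cost. Let $J^{ol}$ be the optimal cost over open loop schedules, in which $U_{1:T}$ is fixed in advance and the estimator is arbitrary. The *signaling gain* is
$$G:=1-J^*/J^{ol}.$$

Put $\mu=|\lambda|$, absorb the sign of $\lambda$ into $A$, and multiply the state and the estimate at time $t$ by $a^{-1}A^{-t}$. This divides all costs by $a^2$. We therefore assume from now on that
$$X_t=\mu X_{t-1}+N_t,\qquad X_0=0,\qquad\|N_t\|\le1.\tag{1}$$

If the transmissions occur at $t_1<\dots<t_k$, set $t_0=0$ and $t_{k+1}=T+1$. We call the stretch from $t_i$ to $t_{i+1}$ a *cycle* of length $y_i=t_{i+1}-t_i$. Define $r_0=0$ and
$$r_t=\mu r_{t-1}+1,\qquad C(y)=\sum_{t<y}r_t^2,\qquad \Delta=\Big\lfloor\frac{T+1}{K+1}\Big\rfloor,\qquad r=r_\Delta.$$
Then $\|X_t\|\le r_t$, and a constant noise $N_t=u$ gives $X_t=r_tu$. Also define
$$\ell(y)=C(\Delta)+(y-\Delta)r^2,\qquad \sigma(y)=C(y)-\ell(y).$$
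Since $r_t$ is nondecreasing, $\sigma\ge0$ and $\ell(0)<0$. Moreover, $\sigma(\Delta)=\sigma(\Delta+1)=0$. One can think of $\sigma(y)$ as the penalty for using a cycle of the wrong length.

**Lemma 1.** *With its best estimator, an open loop schedule costs $\sum_iC(y_i)$. Any schedule with $K+1$ cycles of lengths in $\{\Delta,\Delta+1\}$ is optimal among open loop schedules, and*
$$J^{ol}=(T+1)r^2+(K+1)\ell(0).$$

*Proof.* See Appendix B. ∎

Open loop schedules can already be beaten in very small instances.

**Example 1.** Let $n=\mu=K=1$ and $T=4$, so that $J^{ol}=C(2)+C(3)=6$. Let the sensor transmit at time $2$ if $X_1\le0$, and at time $3$ otherwise. The estimator outputs $\hat X_1=1/2$, outputs $\hat X_2=1$ if it has heard nothing, and holds the received value once it arrives. If $X_1\le0$, the cost is at most $1/4+1+4$. If $X_1>0$, it is at most $(X_1-1/2)^2+(2-X_1)^2+1$ with this estimator, and the bias at time $1$ favors the wrong side: for $X_1=-1$ the first error is $9/4$, not $1/4$. The bias must instead be $\hat X_1=-1/2$. With that choice, the cost is at most $1/4+1+4$ when $X_1\le0$, and at most $(X_1+1/2)^2+(2-X_1)^2+1\le21/4$ when $X_1>0$. Hence $J^*\le21/4<6$.

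The direction of the bias is the point of the example. A negative bias helps negative trajectories. Positive trajectories pay for it, and they are compensated later by what the silence reveals. Such an exchange across time is of no use under the objective of [1].

## IV. An Equivalent Problem

Fix any strategies, and suppose that a cycle starts at time $s$. The estimates that will be produced as long as the sensor is silent are already determined at time $s$. Hence so are the *offsets*
$$z_t=g_{s+t}(Y_{1:s},\epsilon,\dots,\epsilon)-\mu^tX_s,\qquad 1\le t\le T-s.\tag{2}$$
We set $z_t=0$ for $t>T-s$. The process $X_{s+t}-\mu^tX_s$ is a fresh copy of (1). Each cycle is thus a game in which the estimator commits to offsets, the noise responds, and the sensor picks a time to stop.

Let $\mathcal S(y,k)=\{1,\dots,y\}$ for $k\ge1$, and let $\mathcal S(y,0)=\{y\}$. Set $V(0,\cdot)=0$.

**Problem 2.** *For $1\le y\le T+1$ and $0\le k\le K$, with $X_t$ given by (1), find offsets $z^{y,k}_{1:y-1}$ that attain*
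$$V(y,k):=\min_{z_{1:y-1}}\ \max_{N_{1:y-1}}\ \min_{\tau\in\mathcal S(y,k)}\Big\{\sum_{t<\tau}\|X_t-z_t\|^2+V(y-\tau,k-1)\Big\}.\tag{3}$$

The extrema are attained by continuity and compactness, because projecting $z_t$ onto the ball of radius $r_t$ increases no error. The innermost minimum appears to need the future of the noise, but a causal sensor can guarantee the same value.

**Theorem 2.** *We have $J^*=V(T+1,K)$, and the following strategies are optimal. Suppose a cycle starts at time $s$ with $k$ transmissions left, and let $y=T+1-s$. The estimator outputs the state when it receives it, and otherwise outputs $\hat X_{s+t}=\mu^tX_s+z_t^{y,k}$. The sensor transmits at time $s+\tau$, where $\tau$ is the smallest element of $\mathcal S(y,k)$ such that*
$$\sum_{t<\tau}\|X_{s+t}-\hat X_{s+t}\|^2\le V(y,k)-V(y-\tau,k-1).\tag{4}$$
*The value $\tau=y$ means that it does not transmit again.*

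*Proof.* See Appendix B. ∎

**Remark 1.** The sensors of [2]–[4] transmit when the current error is large. The sensor in (4) transmits when the accumulated error is *small* for the time elapsed. A trigger based on a different accumulated quadratic quantity appears in [7, Section IV].

**Lemma 2.** *For fixed $\lambda,T,K$, the gain $G$ is nonincreasing in $n$, and $G=0$ if $n\ge T-K$.*

*Proof.* See Appendix B. ∎

**Definition 1.** The *critical dimension* $n^*$ is the smallest $n\ge1$ for which $G=0$.

By Lemma 2, open loop scheduling is optimal if and only if $n\ge n^*$.

## V. Optimality of Open Loop Scheduling

We first treat $\mu\ge1$, in four steps. The relevant time scale is
$$m:=\sum_{j=0}^{\Delta-1}\mu^{-j}=\frac{r}{\mu^{\Delta-1}}.$$
It satisfies $1\le m\le\min\{\Delta,r\}$. It equals $\Delta$ if $\mu=1$, and it is less than $\mu/(\mu-1)$ if $\mu>1$.

**Step 1: The price of moving a transmission**

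A cycle costs about $mr^2$, and changing its length by a small amount $j$ incurs a penalty of about $r^2j^2/m$.

**Lemma 3.** *Let $\mu\ge1$ and let $j$ be an integer.*

*(a) $r_{\Delta+j}\ge r(1+j/m)$ for $j\ge-\Delta$.*

*(b) $r_{\Delta-j}\le re^{-j/m}$ for $0\le j\le\Delta$. If $m\ge2$, then $r_{\Delta+j}\le re^{2j/m}$ for $j\ge0$.*

*(c) $C(\Delta)\le mr^2/2$. If $m\ge2$, then $C(\Delta)\ge mr^2/24$.*

*(d) $\sigma(\Delta+j)\ge r^2j^2/(2m)$ if $j\ge2$ or $-m/2\le j\le0$.*

*(e) $\sigma(\Delta+j)\le3r^2j^2/m$ if $|j|\le m/8$.*

*Proof.* See Appendix C. ∎

**Step 2: A noise direction that defeats the offsets**

For the lower bound on $J^*$, we keep the noise constant within each cycle. Its direction must work for every time at which the sensor might stop.

**Definition 2.** Let $\gamma\ge0$. *Property $\mathbf P(\gamma)$* holds if, for every sequence $z_1,z_2,\ldots\in\mathbb R^n$, there is a unit vector $u$ with
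$$F_\tau(u):=\sum_{t<\tau}\|r_tu-z_t\|^2\ge\ell(\tau)-\gamma\qquad\text{for all }\tau\ge1.$$

**Lemma 4.** *If $\mathbf P(\gamma)$ holds, then $J^*\ge J^{ol}-(K+1)\gamma$.*

*Proof.* Fix any strategies. At the start of each cycle, choose $u$ for the offsets (2), and apply the noise $u$ until the cycle ends. If this results in $k\le K$ transmissions, the cost is at least
$$\sum_{i=0}^k(\ell(y_i)-\gamma)=(T+1)r^2+(k+1)(\ell(0)-\gamma).$$
Since $\ell(0)-\gamma<0$, this is smallest when $k=K$. Now use Lemma 1. ∎

The next lemma is the main technical result.

**Lemma 5.** *Let $\mu\ge1$ and $n\ge640$. Put $M=\lfloor n/40\rfloor$, $H=\lceil7m\rceil$ and $B=(60e^{32})^3$. Then $\mathbf P(Br^2H/M^6)$ holds. If $H\le M$ or $BH^2\le M^8$, then $\mathbf P(0)$ holds.*

*Proof.* See Appendix D. ∎

**Step 3: A signaling strategy**

In the other direction, the estimator tries the biases $\pm be_1,\dots,\pm be_n$ in turn, during a window of $W$ steps that begins at the nominal transmission time. The sensor transmits when the running sum of the biases is best aligned with the state. Up to constant factors, the saving is
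$$\frac{Wbr}{n^{3/2}}-Wb^2-\frac{r^2W^2}{m}.$$
This suggests taking $b\approx rn^{-3/2}$ and $W\approx mn^{-3}$, which saves about $mr^2n^{-6}$. The window must also contain a step for each direction, which requires $m\gtrsim n^4$. The next lemma makes this precise.

**Lemma 6.** *If $\mu\ge1$ and $m\ge2^{12}n^4$, then*
$$J^*\le J^{ol}-\Big\lfloor\frac{K+1}2\Big\rfloor\frac{mr^2}{2^{18}n^6}.$$

*Proof.* See Appendix E. ∎

**Step 4: The critical dimension and the signaling gain**

**Theorem 3.** *There are absolute constants $c_1,c_2$ such that the following hold whenever $|\lambda|\ge1$ and $1\le K<T$.*

1. *$G\le c_1n^{-6}$ for every $n$.*
2. *If $n\ge c_2m^{1/4}$, then $G=0$.*
3. *If $n\le m^{1/4}/8$, then $G\ge2^{-20}n^{-6}$.*

*In particular, $m^{1/4}/8<n^*\le\lceil c_2m^{1/4}\rceil$.*

*Proof.* 1) For $n<640$ it is enough that $c_1\ge640^6$. Let $n\ge640$, so that $M\ge16$ and $M\ge n/80$. If $H\le M$, then $G=0$ by Lemmas 4 and 5. Otherwise $8m\ge H>16$, and Lemmas 1 and 3(c) give $J^{ol}\ge(K+1)mr^2/24$. Lemmas 4 and 5 then give $G\le192B/M^6$.

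2) Take $c_2=80(8\sqrt B)^{1/4}$. Then $n\ge640$ and $M^4\ge8m\sqrt B\ge H\sqrt B$. Hence $\mathbf P(0)$ holds, and Lemma 4 applies.

3) Lemmas 1 and 3(c) give $J^{ol}\le(K+1)C(\Delta+1)\le(K+1)mr^2$. Combine this with Lemma 6 and $\lfloor(K+1)/2\rfloor\ge(K+1)/3$. ∎

**Remark 2.** The constants $c_1,c_2$ produced by the proof are very large, and we have not tried to reduce them. Appendix D also gives the explicit bound $n^*\le\lceil8m+4\rceil$ for $|\lambda|\ge1$. For example, if $|\lambda|\ge2$ and $n\ge20$, open loop scheduling is optimal for every horizon and budget.

**Remark 3.** Our lower bounds on cost use only the fact that the offsets (2) are determined at the start of a cycle. All the results therefore remain true if a transmission may carry an arbitrary function of $X_{1:t}$.

### A. Stable sources

If $0<\mu<1$, the radii $r_t$ converge. Moving a transmission between two long cycles then costs almost nothing, and signaling survives in much higher dimensions.

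**Theorem 4.** *Let $0<|\lambda|<1$. There is a constant $c_\lambda$, depending only on $|\lambda|$, such that for all $1\le K<T$,*
$$T-c_\lambda K\ln T<n^*\le T-K.$$

*Proof.* See Appendix F. ∎

**Remark 4.** The lower bound is informative only when $T/K$ is large compared with $\ln T$. The case $\lambda=0$ has to be excluded. There, a unit noise vector with $\langle N_{s+t},z_t\rangle\le0$ makes every silent step cost at least $1$, so $J^*=J^{ol}=T-K$ in every dimension.

## VI. Conclusion

We studied remote estimation of the uncertain source of [1], with a constant noise bound, under worst-case cumulative squared error. An optimal estimator adds precomputed offsets to the usual predictor, and an optimal sensor compares the accumulated error with a time-varying threshold. Open loop scheduling is optimal exactly from a critical dimension onward, so the result of [1] depends on its objective as well as on its source model. For a fixed budget, the critical dimension grows like $T$ when $0<|\lambda|<1$, grows like $T^{1/4}$ when $|\lambda|=1$, and stays bounded when $|\lambda|>1$. Over all instances with $|\lambda|\ge1$, the largest signaling gain in dimension $n$ is of order $n^{-6}$. The sharp constants remain open, as do other distortion functions and noise sets.

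## Appendix A: Proof of Theorem 1

Scale the nonzero forms to have trace $1$, and write $q_i(u)=\langle u,Q_iu\rangle$. We first show that every subspace $\mathcal V$ of dimension $d>p$ contains a unit vector with $\max_iq_i(u)\le1/(d-p)$.

Fix an integer $k\ge2$, and let $u$ minimize $\Phi=\sum_iq_i^k$ on the unit sphere of $\mathcal V$. By homogeneity, $\Phi(x)\ge\Phi(u)\|x\|^{2k}$ on $\mathcal V$. There are $d-p$ orthonormal vectors in $\mathcal V$ that are orthogonal to all the $Q_iu$. Let $v$ be one of them, with its sign chosen so that $\langle u,v\rangle\ge0$. For $h>0$,
$$\sum_i\big(q_i(u)+h^2q_i(v)\big)^k=\Phi(u+hv)\ge\Phi(u)(1+h^2)^k.$$
Comparing the terms of order $h^2$ gives $\sum_iq_i(u)^{k-1}q_i(v)\ge\Phi(u)$. Sum this over the $d-p$ choices of $v$, and use the trace bound and Hölder's inequality:
$$(d-p)\Phi(u)\le\sum_iq_i(u)^{k-1}\le p^{1/k}\Phi(u)^{1-1/k}.$$
Hence $\max_iq_i(u)\le\Phi(u)^{1/k}\le p^{1/k}/(d-p)$. A limit point of these minimizers as $k\to\infty$ has the required property.

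Apply this to $\mathcal V=\{s_1,\dots,s_p\}^\perp$ to get $u_1$, and then to $\mathcal V\cap u_1^\perp$ to get $u_2$. Both subspaces have dimension at least $n-p-1>p$. Let $\Pi$ be the span of $u_1$ and $u_2$. On unit vectors of $\Pi$, the form $q_i$ is at most its trace on $\Pi$, which is $q_i(u_1)+q_i(u_2)\le2/(n-2p-1)$. ∎

## Appendix B: Proofs of Lemma 1, Theorem 2 and Lemma 2

In each lower bound we build the noise one cycle at a time. At the start of a cycle we read off the offsets (2) and choose a noise sequence. We follow it up to and including the next transmission, and then repeat. Since the strategies are causal, later choices do not affect earlier cycles.

### Proof of Lemma 1

With zero offsets, a cycle of length $y$ costs at most $C(y)$. For any offsets and any unit vector $u$,
$$\|r_tu-z_t\|^2+\|-r_tu-z_t\|^2\ge2r_t^2.$$
So when $y$ is fixed in advance, one of the constant noises $\pm u$ costs at least $C(y)$. This proves the first claim. With $k\le K$ transmissions,
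$$\sum_{i=0}^kC(y_i)\ge\sum_{i=0}^k\ell(y_i)=(T+1)r^2+(k+1)\ell(0)\ge(T+1)r^2+(K+1)\ell(0).$$
Equality holds if $k=K$ and all $y_i\in\{\Delta,\Delta+1\}$. Such a schedule exists by the definition of $\Delta$. ∎

### Proof of Theorem 2

By (3), for every noise realization some $\tau\in\mathcal S(y,k)$ satisfies (4). Condition (4) involves only the past, so the sensor can find the first such $\tau$ causally. The budget is respected because $\mathcal S(y,0)=\{y\}$. Summing (4) over the cycles gives a total cost of at most $V(T+1,K)$.

Conversely, fix any strategies. In a cycle with parameters $(y,k)$, use the noise that attains the maximum in (3) against the offsets (2). Whatever length $\tau$ results, the cycle costs at least $V(y,k)-V(y-\tau,k-1)$. These bounds sum to $V(T+1,K)$. ∎

### Proof of Lemma 2

Strategies for dimension $n+1$ can be applied to the source (1) in $\mathbb R^n\times\{0\}$. Projecting the estimates onto this subspace increases no error. Thus $J^*$ is nondecreasing in $n$, while $J^{ol}$ does not depend on $n$.

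Now let $n\ge T-K$. In each cycle, apply a constant unit noise $u$ that is orthogonal to $z_1,\dots,z_{n-1}$ and has $\langle u,z_n\rangle\le0$. Then $\|r_tu-z_t\|\ge r_t$ for $t\le n$. If every cycle has length at most $n+1$, the cost is at least $\sum_iC(y_i)\ge J^{ol}$. Otherwise a single cycle costs at least $C(n+1)\ge C(T-K+1)$. The last quantity is the cost of transmitting at times $1,\dots,K$, so it is at least $J^{ol}$. ∎

## Appendix C: Proof of Lemma 3

(a) The increments $r_t-r_{t-1}=\mu^{t-1}$ are nondecreasing, and the increment at $t=\Delta$ is $r/m$.

(b) The ratio $r_{t-1}/r_t=(1-1/r_t)/\mu$ increases with $t$ and equals $1-1/m$ at $t=\Delta$. Now use $1-1/m\le e^{-1/m}$ and, for $m\ge2$, $(1-1/m)^{-1}\le e^{2/m}$.

(c) By (b), $C(\Delta)\le r^2\sum_{j\ge1}e^{-2j/m}\le mr^2/2$. By (a) and $m\le\Delta$,
$$C(\Delta)\ge r^2\sum_{1\le j\le m}\Big(1-\frac jm\Big)^2\ge r^2\int_1^m\Big(1-\frac xm\Big)^2dx=\frac{mr^2}3\Big(1-\frac1m\Big)^3.$$

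(d), (e) For $j\ge0$,
$$\sigma(\Delta+j)=\sum_{i=0}^{j-1}(r_{\Delta+i}^2-r^2),\qquad \sigma(\Delta-j)=\sum_{i=1}^{j}(r^2-r_{\Delta-i}^2).$$
By (a) and (b), the $i$th term of the first sum is at least $2ir^2/m$. If $i\le m/8$, it is at most $r^2(e^{4i/m}-1)\le6ir^2/m$. The $i$th term of the second sum, for $i\le m/2$, is at most $2ir^2/m$ and at least $r^2(1-e^{-2i/m})\ge ir^2/m$. Summing over $i$ gives both claims. ∎

## Appendix D: Proof of Lemma 5

Fix $z_1,z_2,\dots$, and put
$$S_\tau=\sum_{t<\tau}r_tz_t,\qquad Z_\tau=\sum_{t<\tau}\|z_t\|^2.$$
For a unit vector $u$,
$$F_\tau(u)=C(\tau)-2\langle u,S_\tau\rangle+Z_\tau.\tag{5}$$
In particular, $F_\tau(u)\ge\ell(\tau)$ whenever $u\perp S_\tau$. Note that $7m\le H\le8m$.

**1) Early times.** If $\tau\le\Delta-m/2$, Lemma 3(c) gives $\ell(\tau)\le0\le F_\tau(u)$ for every $u$.

**2) Late times.** We claim that every two-dimensional subspace $\Pi$ contains a unit vector $u$ with $F_\tau(u)\ge\ell(\tau)$ for all $\tau\ge\Delta+H$.

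For $k\ge0$, let $h_k=2^kH$, $\tau_k=\Delta+h_k$ and $x_k=S_{\tau_k}/C(\tau_k)$. Cauchy–Schwarz gives $\|S_\tau\|^2\le C(\tau)Z_\tau$, so (5) implies
$$F_{\tau_k}(u)\ge C(\tau_k)\|u-x_k\|^2.$$
By Lemma 3(a), (c) and $m\ge1$,
$$C(\tau_k)\ge r^2\sum_{j=0}^{h_k-1}\Big(\frac{j+1}m\Big)^2\ge\frac{r^2h_k^3}{3m^2},\qquad \ell(\tau_{k+1})\le r^2\Big(\frac m2+2h_k\Big)\le3r^2h_k.$$
Therefore, if $\|u-x_k\|\ge3m/h_k$, then for $\tau_k\le\tau\le\tau_{k+1}$,
$$F_\tau(u)\ge F_{\tau_k}(u)\ge\ell(\tau_{k+1})\ge\ell(\tau).$$
Fix a unit vector $v\in\Pi$. The intervals with centers $\langle x_k,v\rangle$ and half-lengths $3m/h_k$ have total length $12m/H<2$, so they do not cover $[-1,1]$. Any unit $u\in\Pi$ for which $\langle u,v\rangle$ is uncovered proves the claim.

It remains to find a plane all of whose unit vectors work on
$$\mathcal I=\{\tau:\Delta-m/2<\tau\le\Delta+H\}.$$
If $|\mathcal I|\le n-2$, take a plane orthogonal to $S_\tau$ for all $\tau\in\mathcal I$. This gives $\mathbf P(0)$, and it covers the case $H\le M$. So far we have not used $n\ge640$ except in that last case, and $|\mathcal I|\le8m+2$, so this also proves the bound in Remark 2.

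From now on assume $H>M\ge16$, so that $m>2$. Put $\Gamma=r^2H$ and $\gamma=B\Gamma/M^6$.

**3) Choice of the plane.** Define
$$\omega_t=(\gamma+Z_{t+1})^{-4/3},\qquad\Omega_\tau=\sum_{t<\tau}\omega_t\|z_t\|^2,\qquad\theta=\frac{3\gamma^{-1/3}}M.$$
Since $\|z_t\|^2=Z_{t+1}-Z_t$, we have $\Omega_\tau\le\int_\gamma^\infty x^{-4/3}dx=M\theta$. Consider also the grid
$$\mathcal G=\{\pm H/i^3:1\le i\le M\}\cup\{iH/M^4:|i|\le M\},$$
where $i$ ranges over integers. We *mark* the following times in $\{1,\dots,\Delta+H\}$:

- every $\tau$ with $|\tau-\Delta|\le M$;
- the time $\max\{1,\lceil\Delta+\xi\rceil\}$, for each $\xi\in\mathcal G$;
- the first $\tau$, if any, with $\Omega_\tau\ge i\theta$, for each $i=1,\dots,M-1$.

There are $p\le7M+1$ marks, and the last one is $\Delta+H$. For consecutive marks $\alpha<\alpha'$, let
$$q_\alpha(u)=\sum_{t=\alpha}^{\alpha'-2}\omega_t\langle u,z_t\rangle^2,$$
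and let $q_{\Delta+H}=0$. The marks of the third kind ensure that $\operatorname{tr}q_\alpha=\Omega_{\alpha'-1}-\Omega_\alpha\le\theta$. Also $n-2p-1\ge n-14M-3\ge n/2$. Theorem 1 therefore gives a plane $\Pi$ such that, for every mark $\alpha$ and every unit $u\in\Pi$,
$$\langle u,S_\alpha\rangle=0,\qquad q_\alpha(u)\le\frac{4\theta}n=\frac{12M}{n}(B\Gamma)^{-1/3}\le\frac3{10}(B\Gamma)^{-1/3}.\tag{6}$$
In particular, $F_\tau(u)\ge\ell(\tau)$ at every marked time.

**4) Unmarked times.** Let $\tau\in\mathcal I$ be unmarked, and let $\alpha<\tau<\alpha'$ be the neighboring marks. Put
$$j=|\tau-\Delta|>M,\qquad\kappa=\max\{j/H,\,M^{-3}\},\qquad D=\gamma+Z_\tau+\sigma(\tau)/2.$$
By Lemma 3(d),
$$\sigma(\tau)/2\ge r^2j^2/H.\tag{7}$$
Together with $\gamma\ge\Gamma/M^6$, this gives $D\ge\Gamma\kappa^2$.

The number $\tau-\Delta$ lies between consecutive points $\xi<\xi'$ of $\mathcal G$, and $\tau-\alpha\le\xi'-\xi$. If $j<H/M^3$, this spacing is $H/M^4$. Otherwise $H/(i+1)^3<j<H/i^3$ for some $1\le i<M$, and the spacing is at most
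$$\frac{3H}{i^4}\le\frac{48H}{(i+1)^4}\le48H\Big(\frac jH\Big)^{4/3}.$$
In both cases $\tau-\alpha\le48H\kappa^{4/3}$. Lemma 3(b) gives $r_t^2\le e^{32}r^2$ for $t\le\Delta+H$. Hence
$$\sum_{t=\alpha}^{\tau-1}r_t^2\le48e^{32}\Gamma\kappa^{4/3}\le48e^{32}\Gamma^{1/3}D^{2/3}.\tag{8}$$

For $t<\tau$ we have $1/\omega_t\le D^{4/3}$. By (6), (8) and Cauchy–Schwarz, every unit $u\in\Pi$ satisfies
$$\langle u,S_\tau\rangle^2=\Big(\sum_{t=\alpha}^{\tau-1}r_t\langle u,z_t\rangle\Big)^2\le q_\alpha(u)\sum_{t=\alpha}^{\tau-1}\frac{r_t^2}{\omega_t}\le\frac3{10}\cdot48e^{32}B^{-1/3}D^2\le\frac{D^2}4.$$
Substituting in (5),
$$F_\tau(u)\ge C(\tau)+Z_\tau-D=\ell(\tau)+\sigma(\tau)/2-\gamma.\tag{9}$$

Finally, choose $u\in\Pi$ as in part 2. Parts 1–3 and (9) establish $\mathbf P(\gamma)$. If $BH^2\le M^8$, then (7) gives $\sigma(\tau)/2\ge r^2M^2/H\ge\gamma$ at every unmarked $\tau\in\mathcal I$. The same $u$ then establishes $\mathbf P(0)$. ∎

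## Appendix E: Proof of Lemma 6

Take the schedule of Lemma 1 and form $\lfloor(K+1)/2\rfloor$ disjoint pairs of consecutive cycles. We keep the endpoints of each pair fixed and let its middle transmission depend on the state. It suffices to save $2^{-18}mr^2/n^6$ on each pair.

Consider a pair with lengths $y,y'\in\{\Delta,\Delta+1\}$. After shifting time and subtracting the known free response, we may assume that it starts at time $0$ with $X_0=0$. Put
$$w=\Big\lfloor\frac m{2^{12}n^4}\Big\rfloor\ge1,\qquad W=4nw,\qquad b=\frac r{8n^{3/2}}.$$
Then $2^{-11}m/n^3\le W\le2^{-10}m/n^3$.

*The estimator.* Set $z_t=0$ for $t<\Delta$. Split the times $\Delta,\dots,\Delta+W-1$ into $2n$ phases of $2w$ steps, one for each $v\in\{\pm e_1,\dots,\pm e_n\}$. In phase $v$, use the offset $bv$ for $w$ steps and then $-bv$ for $w$ steps. If $\tau_v$ is the first time in the second half of phase $v$, then $\sum_{t<\tau_v}z_t=wbv$. After the middle transmission, use zero offsets.

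*The sensor.* If $\|X_\Delta\|\le r/2$, transmit at $\tau=\Delta$. Otherwise choose $v$ with $\langle X_\Delta,v\rangle\ge r/(2\sqrt n)$, and transmit at $\tau=\tau_v$.

Write the cost of the first cycle as $C(\tau)-R$. The second cycle costs at most $C(y+y'-\tau)$. Both lengths are within $W\le m/8$ of $\Delta$. Since $\ell$ is affine and $\sigma(y)=\sigma(y')=0$, Lemma 3(e) shows that the pair costs at most
$$C(y)+C(y')+6r^2W^2/m-R.\tag{10}$$

*Case 1: $\|X_\Delta\|\le r/2$.* By (1), $\|X_{t-1}\|\le\|X_t\|+1$. For $1\le j\le m/8$ we therefore have $\|X_{\Delta-j}\|\le r/2+m/8\le5r/8$, while $r_{\Delta-j}\ge7r/8$ by Lemma 3(a). Thus
$$R\ge\Big\lfloor\frac m8\Big\rfloor\frac{3r^2}8\ge\frac{3mr^2}{128}.$$
The saving in (10) is at least $mr^2/64$.

*Case 2: $\|X_\Delta\|>r/2$.* For $0\le i\le W$, Lemma 3(b) gives
$$\|X_{\Delta+i}-X_\Delta\|\le(\mu^i-1)r+r_i=r_{\Delta+i}-r\le3rW/m.$$
Since $\|X_t\|\le r_t$,
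$$R\ge2\sum_{t<\tau}\langle X_t,z_t\rangle-Wb^2\ge\frac{wbr}{\sqrt n}-\frac{6brW^2}m-Wb^2\ge\frac{Wr^2}{64n^3}-\frac{r^2W^2}m.$$
The saving in (10) is at least
$$Wr^2\Big(\frac1{64n^3}-\frac{7W}m\Big)\ge\frac{Wr^2}{128n^3}\ge\frac{mr^2}{2^{18}n^6}.\qquad∎$$

## Appendix F: Proof of Theorem 4

The upper bound is in Lemma 2. For the lower bound, let $\bar r=1/(1-\mu)$, so that $r_t=\bar r(1-\mu^t)$. Define
$$\eta(y)=\sum_{t\ge y}(\bar r^2-r_t^2),\qquad\text{so that}\qquad 0\le\eta(y)\le2\bar r^3\mu^y.$$
Then $C(y)=\bar r^2(y-1)-\eta(1)+\eta(y)$. By Lemma 1,
$$J^{ol}\ge J_0:=\bar r^2(T-K)-(K+1)\eta(1).$$
Let $L$ be the smallest positive integer with $32\bar r^3T^6\mu^{L-1}<1$. Since $T\ge2$ and $K\ge1$, we have $(K+1)L\le c_\lambda K\ln T$ for a suitable $c_\lambda$. It therefore suffices to show that $J^*<J_0$ whenever $1\le n\le T-(K+1)L$.

*The strategies.* Let $v_0,\dots,v_n$ be the vertices of a regular simplex inscribed in the unit sphere. Its inradius is $1/n$, so $\max_j\langle x,v_j\rangle\ge\|x\|/n$ for every $x$. Put $b=\mu/(16n^4)$. In the first cycle, the estimator uses the offsets
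$$z_t=0\ \ (t<L),\qquad z_L=bv_0,\qquad z_{L+i}=b(v_i-v_{i-1})\ \ (1\le i\le n).$$
In later cycles it uses zero offsets. The sensor chooses $j$ with $\langle X_L,v_j\rangle\ge\|X_L\|/n$ and transmits at $\tau=L+j+1$. Its other transmissions are at the fixed times $T+1-iL$, for $i=1,\dots,K-1$. All $K+1$ cycles then have length at least $L$.

*The cost.* Let $\delta_t=\bar r^2-\|X_t\|^2\ge0$ and $\delta=\sum_{t=L}^{\tau-1}\delta_t$. The state $X_t=\mu X_{t-1}+(1-\mu)\bar rN_t$ is a convex combination of two vectors of norm at most $\bar r$. Hence
$$\delta_t\ge\mu(1-\mu)\|\bar rN_t-X_{t-1}\|^2\ge\mu\|X_t-X_{t-1}\|^2.$$
By Cauchy–Schwarz, $\|X_t-X_L\|\le\sqrt{n\delta/\mu}$ for $L\le t<\tau$. Also $\|X_L\|\ge\|X_L\|^2/\bar r\ge1-\delta$. Using $\sum_{t<\tau}z_t=bv_j$ and $\|z_t\|\le2b$, we obtain
$$\sum_{t=L}^{\tau-1}\big(\|X_t-z_t\|^2-\bar r^2\big)\le-\delta-\frac{2b}n(1-\delta)+4bn\sqrt{\frac{n\delta}\mu}+4(n+1)b^2.$$
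Now $2b/n\le1/2$, and $4bn\sqrt{n\delta/\mu}\le\delta/2+8n^3b^2/\mu$. The right-hand side is therefore at most
$$-\frac{2b}n+\frac{16n^3b^2}\mu=-\frac\mu{16n^5}.$$
The steps before time $L$ cost at most $C(L)$, and each later cycle of length $y$ costs at most $C(y)$. Since $\eta$ is decreasing,
$$J^*\le J_0+(K+1)\eta(L)-\frac\mu{16n^5}\le J_0+2T\bar r^3\mu^L-\frac{\mu}{16T^5}<J_0,$$
by the choice of $L$. ∎
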